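# Double robustness without residuals: imputation by interpolating neural networks under minimal smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares imputation on a linear sieve is doubly robust because its residuals are orthogonal to the sieve. A wide neural network trained to zero loss has no residuals, and its fit is inconsistent. This paper shows that imputation by such a network is nevertheless doubly robust. We study ReLU networks of any depth in the neural tangent kernel regime, with covariates on the $d$-dimensional sphere. Let the outcome regressions, propensity score, and covariate density have smoothness $\alpha$, $\beta$, and $\gamma$. We prove that the bias is governed by $\alpha+\min(\beta,\gamma)$, with a matching lower bound below the root-$n$ threshold. When $\gamma\ge\beta$ and $\alpha>0$, the estimator of the average treatment effect is root-$n$ consistent and asymptotically normal under the minimal condition $\alpha+\beta>d/2$. It uses no tuning parameter, sample splitting, or propensity model. A single network is not efficient, but for $\beta>0$ an average of $\log^2 n$ networks trained on subsamples attains the efficiency bound.

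## 1. Introduction

Regression imputation estimates the average treatment effect (ATE) by fitting an outcome model in each arm and predicting the unobserved potential outcomes. Its efficiency theory goes back to Hahn (1998) and Imbens, Newey and Ridder (2005). Han and Ding (2026) explained why it works for least squares on a linear sieve. The normal equations produce balancing weights, the population weights are projections of the inverse propensity scores, and the bias is a product of two approximation errors. They asked whether this principle extends to deep networks, and singled out the neural tangent kernel (NTK) regime.

There is good reason to expect that it does not. A wide network that minimizes squared loss interpolates its training data, so the normal equations say only that every residual is zero. The fit does not converge to a population projection. In fixed dimension it is inconsistent (Rakhlin and Zhai, 2019; Haas et al., 2023).

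We show that the principle survives, for a different reason. Write $b=\min(\beta,\gamma)$. We prove that

1. the implicit weights stay random in the limit, but their conditional means approach the inverse propensity scores fast enough to give a product bias of order $n^{-\alpha/d}\,n^{-b/d}$, up to logarithms, when $\alpha+b\le d$;
2. this order is attained when $\alpha+b<d/2$, and the covariate density matters even in a randomized experiment;
3. when $\alpha+b>d/2$, the estimator is root-$n$ consistent and asymptotically normal, and averaging over subsamples makes it efficient.

Statements 2 and 3 are for positive exponents. If $\gamma\ge\beta$, the threshold is $\alpha+\beta=d/2$. Robins et al. (2009), working on the cube, showed that below this threshold no estimator is root-$n$ consistent. For comparison, the conditions of Han and Ding (2026) amount to $\alpha+\beta>d$ for standard sieves. Double machine learning with rate-optimal nuisance fits (Chernozhukov et al., 2018) asks for $\alpha\beta>d^2/4$. When $\alpha=\beta\le\gamma$, the interpolating network needs half the smoothness that either condition requires.

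The proof replaces projection by symmetry. Interpolation commutes with rotations, so derivatives can be moved from the outcome regression onto the joint density of all the covariates. Each derivative of that density appears to cost a factor $n$. An exact identity for the effect of adding points to an interpolant (Lemma 5.4), together with a decay estimate (Lemma 5.3), shows that the true cost is logarithmic.

### 1.1 Other related work

The first related strand is *estimation under low smoothness*. Higher-order influence functions reach the threshold $\alpha+\beta>d/2$ through explicit bias corrections (Robins et al., 2008). The version of Liu et al. (2017) needs no smoothness of the covariate density. Newey and Robins (2018) and McClean et al. (2024) use undersmoothing and sample splitting. The closest tuning-free result is that of Holzmann and Meister (2024), whose polynomial matching estimator is root-$n$ consistent for $\alpha\ge d/2$. Here $\alpha$ can be arbitrarily small. That two smoothness indices add for a deterministic convolution kernel is classical (Giné and Nickl, 2008). Our argument carries that idea over to an operator that depends on the whole random design.

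The second strand is *kernel and network imputation*. Hirshberg, Maleki and Zubizarreta (2019) and Kallus (2020) study regularized kernel methods with the outcome regression in the kernel's Hilbert space. Chen et al. (2024) use consistent shallow-network fits. Our fit is inconsistent, and its target may lie far outside that Hilbert space. The contrast between one network and an ensemble resembles that between a fixed and a growing number of matches (Abadie and Imbens, 2006; Lin, Ding and Han, 2023).

The third strand supplies *tools*. The Sobolev description of the NTK is due to Bietti and Bach (2021) and Chen and Xu (2021). Hangelbroek, Narcowich and Ward (2010) proved decay of Lagrange functions for well-spaced points. We obtain it for arbitrary points by a commutator argument in the spirit of Jaffard (1990). Differentiating with respect to the law of a point process through iterated differences is familiar in homogenization (Duerinckx and Gloria, 2016).

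### 1.2 Paper organization

Section 2 defines the model and the estimator. Section 3 states the results, Section 4 discusses their scope, and Section 5 proves them.

## 2. Setup and network imputation

### 2.1 Causal setup

Let $\mathbb S^d\subset\mathbb R^{d+1}$ be the unit sphere, with $d\ge2$. Distances are Euclidean. Unless stated otherwise, integrals and densities refer to the uniform probability measure.

**Assumption 2.1.** The vectors $(X_i,W_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d., with $X\in\mathbb S^d$, $W\in\{0,1\}$, and $\{Y(0),Y(1)\}$ independent of $W$ given $X$. For some $c_0>0$, the propensity score $e(x)=\mathrm P(W=1\mid X=x)$ takes values in $[c_0,1-c_0]$, and $X$ has a density $p_X$ with values in $[c_0,1/c_0]$.

We observe $(X_i,W_i,Y_i)$, where $Y_i=Y_i(W_i)$, and estimate $\tau=\mathrm E\{Y(1)-Y(0)\}$. Put $\pi_1=e$ and $\pi_0=1-e$. Let $m_\omega(x)$ and $\sigma_\omega^2(x)$ be the mean and variance of $Y(\omega)$ given $X=x$, and let $\varepsilon_i=Y_i-m_{W_i}(X_i)$.

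### 2.2 Network-based imputation

Feed $(x,1)/\sqrt2$ to a fully connected ReLU network with $\ell\ge1$ hidden layers. Train all layers to convergence by gradient flow on the squared loss. In the infinite-width limit with vanishing initial output, the result is the minimum-norm interpolant for the NTK $\mathcal K^{(\ell)}$ (Jacot et al., 2018; Arora et al., 2019). With $J(\theta)=\{\sin\theta+(\pi-\theta)\cos\theta\}/\pi$, this kernel is given by

$$
\mathcal K^{(0)}=\cos\theta_0=\frac{1+x^\top y}{2},\qquad \cos\theta_l=J(\theta_{l-1}),\qquad \mathcal K^{(l)}=\Big(1-\frac{\theta_{l-1}}{\pi}\Big)\mathcal K^{(l-1)}+\cos\theta_l .
$$

We use only the following properties, which the Laplace kernel also has.

**Assumption 2.2.** The kernel is $\mathcal K(x,y)=\kappa(|x-y|)$, where $\kappa$ is real analytic on $[0,2]$ and $\kappa'(0)<0$. Its integral operator $T$ is positive and injective on $L^2$.

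**Proposition 2.1.** *For every $\ell\ge1$, the kernel $\mathcal K^{(\ell)}$ satisfies Assumption 2.2.*

Write $\mathcal K_y=\mathcal K(y,\cdot)$. For a finite set $S$ and $x\in S$, the Lagrange function $L_{x,S}$ is the element of $\operatorname{span}\{\mathcal K_y:y\in S\}$ that equals one at $x$ and zero on the rest of $S$. The interpolant of $f$ is $I_Sf=\sum_{x\in S}f(x)L_{x,S}$.

Let $S_\omega=\{X_i:W_i=\omega\}$ and $L_i=L_{X_i,S_{W_i}}$. The network fitted in arm $\omega$ is $\widehat m_\omega=\sum_{i:W_i=\omega}Y_iL_i$, and the estimator is

$$
\widehat\tau_{\rm imp}=\widehat\mu_1-\widehat\mu_0,\qquad
\widehat\mu_\omega=\frac1n\sum_{i:W_i=\omega}Y_i+\frac1n\sum_{j:W_j\ne\omega}\widehat m_\omega(X_j).\tag{2.1}
$$

## 3. Main results

Assumptions 2.1 and 2.2 hold throughout.

### 3.1 The implicit weighting structure

Define $\widehat w_i=1+\sum_{j:W_j\neq W_i}L_i(X_j)$. Then $\widehat\mu_\omega=n^{-1}\sum_{i:W_i=\omega}\widehat w_iY_i$, and

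$$
\widehat\tau_{\rm imp}-\tau=\frac1n\sum_{i=1}^n\big\{m_1(X_i)-m_0(X_i)-\tau+(2W_i-1)\widehat w_i\varepsilon_i\big\}+R_1-R_0,\tag{3.1}
$$

where $R_\omega=n^{-1}\sum_{j:W_j\ne\omega}(I_{S_\omega}m_\omega-m_\omega)(X_j)$. The summand is the efficient influence function with $\widehat w_i$ in place of $1/\pi_{W_i}(X_i)$.

To study one arm, let $p$ and $q$ be the densities of $X$ given $W=\omega$ and given $W\ne\omega$. They satisfy

$$
\frac1{\pi_\omega}=1+\frac{\mathrm P(W\ne\omega)}{\mathrm P(W=\omega)}\,\frac qp.\tag{3.2}
$$

In statements about one arm, $S=\{X_1,\dots,X_N\}$ is an i.i.d. sample from $p$, $L_i=L_{X_i,S}$, and $N$ is large.

**Proposition 3.1 (Size of the weights).** *We have $\mathrm E(N\int L_1q)^2\lesssim1$ and $N\,\mathrm E\int L_1^2q\asymp1$.*

The second statement says that noise in the outcomes contributes a non-vanishing amount to the prediction risk. Define the *mean weighting function* and the bias by

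$$
\bar w_N(x)=N\,\mathrm E\Big(\int L_1q\ \Big|\ X_1=x\Big),\qquad
B_N(f;p,q)=\mathrm E\int(I_Sf-f)\,q=\int f\,(\bar w_Np-q).
$$

### 3.2 Regularity conditions

For $t>0$, let $C^t$ be the Hölder–Zygmund space, which contains the usual Hölder class of order $t$. Let $C^0$ be the bounded measurable functions.

**Assumption 3.1.** For some $\alpha,\beta,\gamma\ge0$, we have $m_0,m_1\in C^\alpha$, $e\in C^\beta$, and $p_X\in C^\gamma$. The variances $\sigma^2_\omega$ are bounded away from zero, and $\mathrm E(|\varepsilon_i|^3\mid X_i,W_i)$ is bounded.

With $b=\min(\beta,\gamma)$, both $p$ and $q$ belong to $C^b$. The estimator uses none of these exponents.

### 3.3 Implicit double robustness

The first theorem takes the place of the projection property in Han and Ding (2026, Proposition 3.3).

**Theorem 3.1 (Product bias).** *Under Assumption 3.1, there is a constant $C$ such that, for every $f\in C^\alpha$,*

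$$
\Big|\int f\,(\bar w_Np-q)\Big|\le C\|f\|_{C^\alpha}\,N^{-\min(\alpha+b,\,d)/d}\log^CN .
$$

**Corollary 3.1 (Implicit double robustness).** *Under Assumption 3.1, the average in (3.1) is $O_{\rm P}(n^{-1/2})$, and*

$$
R_\omega=O_{\rm P}\Big(\big\{n^{-\min(\alpha+b,d)/d}+n^{-1/2-\min(\alpha,d)/d}\big\}\log^Cn\Big).
$$

*Both bounds are uniform over laws satisfying the assumptions with the same constants.*

If $\alpha>d/2$, the root-$n$ rate therefore holds with no smoothness of $e$ or $p_X$. If $b>d/2$, it holds up to logarithms for arbitrary bounded outcome regressions. Between these extremes the two kinds of smoothness add. The next theorem shows that the exponent is exact.

**Theorem 3.2 (Sharpness).** *Let $\alpha,\beta,\gamma>0$ and $\alpha+b<d/2$. There are laws $\mathrm P_n$, satisfying Assumptions 2.1 and 3.1 with fixed constants, such that*

$$
\mathrm P_n\big(|\widehat\tau_{\rm imp}-\tau|\ge n^{-(\alpha+b)/d}\log^{-C}n\big)\to1 .
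$$

*One can take $e\equiv1/2$ if $\gamma\le\beta$, and $p_X\equiv1$ if $\beta\le\gamma$.*

### 3.4 Asymptotic normality and semiparametric efficiency

The efficiency bound of Hahn (1998) is

$$
V_{\rm eff}=V_\tau+\sum_{\omega}\mathrm E\{\sigma_\omega^2(X)/\pi_\omega(X)\},\qquad V_\tau=\operatorname{Var}\{m_1(X)-m_0(X)\}.
$$

**Theorem 3.3 (One network per arm).** *Suppose Assumption 3.1 holds with $\alpha>0$ and $\alpha+b>d/2$. There are constants $V_n$ with $V_{\rm eff}<\liminf V_n\le\limsup V_n<\infty$ such that*

$$
\sqrt{n/V_n}\,(\widehat\tau_{\rm imp}-\tau)\xrightarrow{d}N(0,1),\qquad
V_n=V_\tau+\frac1n\sum_{i=1}^n\widehat w_i^2\sigma^2_{W_i}(X_i)+o_{\rm P}(1).
$$

The excess variance comes from fluctuation of the weights, which averaging removes. In each arm, independently draw $M_n$ subsamples, each a uniformly chosen subset of size $\lceil\varphi_n|S_\omega|\rceil$. Train an interpolating network on each subsample. Let $\widehat\tau_{\rm bag}$ be (2.1) with $\widehat m_\omega$ replaced by the average of these networks.

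**Theorem 3.4 (Semiparametric efficiency).** *Suppose Assumption 3.1 holds with $\alpha,b>0$ and $\alpha+b>d/2$. If $\varphi_n\to0$, $\varphi_n=n^{-o(1)}$, and $M_n\varphi_n\to\infty$, then*

$$
\widehat\tau_{\rm bag}-\tau=\frac1n\sum_{i=1}^n\Big\{m_1(X_i)-m_0(X_i)-\tau+\frac{(2W_i-1)\varepsilon_i}{\pi_{W_i}(X_i)}\Big\}+o_{\rm P}(n^{-1/2}).
$$

*In particular, $\sqrt n(\widehat\tau_{\rm bag}-\tau)\xrightarrow{d}N(0,V_{\rm eff})$.*

The single choice $\varphi_n=1/\log n$, $M_n=\lceil\log^2n\rceil$ works for all such exponents.

**Remark 3.1 (Finite width).** For bounded outcomes, Arora et al. (2019, Theorem 3.2) show that a fully trained network with a small output multiplier is within $\epsilon$ of the NTK interpolant at a given point, with probability $1-\delta$. The width required is polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$, and the inverse of the smallest eigenvalue of the kernel matrix. By (5.2) below, that eigenvalue is at least a constant times the smallest spacing between covariates, which exceeds $n^{-2}$ with probability tending to one. Taking $\epsilon=1/n$ and $\delta=n^{-2}$ transfers Theorem 3.3, and Theorem 3.4 with the choice above, to networks of polynomial width.

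## 4. Discussion

The results answer the question of Han and Ding (2026) for unregularized ReLU networks in the NTK regime on the sphere. Double robustness requires neither a consistent regression fit nor a consistent estimate of the inverse propensity score. It is enough that the implicit weights be correct on average.

The analogy with sieves has a precise limit. In a randomized experiment, a sieve containing the constants has zero population bias for every outcome regression. Theorem 3.2 shows that an interpolating network can miss the root-$n$ rate in the same experiment. Its second nuisance is the pair of densities $(p,q)$, whereas for a sieve only their ratio matters.

We do not treat feature learning, transformers, or covariate supports with a boundary. The proof uses the fixed kernel and the rotations of the sphere in an essential way. At $\alpha+b=d/2$, the root-$n$ rate is established only up to logarithms.

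## 5. Proofs

We write $A\lesssim B$ for $A\le CB$ and $A\lessapprox B$ for $A\le CB\log^CN$. Constants depend only on $d$, the kernel, and the constants in the assumptions. Put $s=(d+1)/2$ and $\eta=N^{-1/d}$. We write $S+z$ and $S-z$ for adding and deleting a point.

We use two standard groups of facts (Taylor, 2011, Chapters 7 and 13).

**(a)** A pseudodifferential operator of order $a$ maps $H^t$ to $H^{t-a}$, and its commutator with a smooth function has order $a-1$. If $a<0$, it maps $C^t$ to $C^{t-a}$. If it is elliptic, self-adjoint, and injective, it has a pseudodifferential inverse of order $-a$.

**(b)** Let $f_\eta$ be a smooth spectral truncation of $f\in C^t$ at frequency $1/\eta$. Then $\int f_\eta=\int f$ and $\|f_\eta\|_{C^t}\lesssim\|f\|_{C^t}$. For each pseudodifferential operator $Q$ of order $a\geq0$,

$$
\|f-f_\eta\|_\infty\lesssim\eta^t\|f\|_{C^t},\qquad \|Qf_\eta\|_\infty\lessapprox\eta^{-(a-t)_+}\|f\|_{C^t}.\tag{5.1}
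$$

### 5.1 Proof of Proposition 2.1

With $r=|x-y|$, we have $\theta_0=2\arcsin(r/\sqrt8)$. On $[0,\pi/2]$, $J\ge0$ and $1-J(\theta)=\theta^2g(\theta)$ with $g$ analytic and positive. Hence

$$
\theta_l=2\arcsin\big\{\theta_{l-1}\sqrt{g(\theta_{l-1})/2}\big\}.
$$

By induction, $\theta_l$ is analytic in $r\in[0,2]$, takes values in $[0,\pi/2]$, and has $\theta_l(0)=0<\theta_l'(0)$. Thus $\mathcal K^{(l)}=\kappa_l(r)$ is analytic, $\kappa_0'(0)=0$, and $\kappa_l'(0)=\kappa_{l-1}'(0)-l\,\theta_{l-1}'(0)/\pi<0$.

Both $1-\arccos(t)/\pi=1/2+\arcsin(t)/\pi$ and $J(\arccos t)$ have nonnegative, summable Taylor coefficients. So does $\mathcal K^{(l)}$ as a series in $x^\top y$, and its coefficients dominate those of $\mathcal K^{(l-1)}/2$. The coefficients of $\mathcal K^{(1)}$ dominate those of $\arcsin\{(1+x^\top y)/2\}/(2\pi)$, which are all positive. Therefore $T\ge0$, and $\int fTf=0$ forces $f$ to be orthogonal to every polynomial. ∎

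### 5.2 Four deterministic lemmas

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a finite nonempty set $S$, let $\Pi_S=1-I_S$ be the orthogonal projection onto $\mathcal N_S=\{u\in\mathcal H:u|_S=0\}$. For $z\notin S$, define

$$
\lambda_S(z)=\|\Pi_S\mathcal K_z\|,\qquad u_{z,S}=\Pi_S\mathcal K_z/\lambda_S(z).
$$

Then $v(z)=\lambda_S(z)\langle u_{z,S},v\rangle$ for $v\in\mathcal N_S$, and $L_{z,S+z}=u_{z,S}/\lambda_S(z)$. The operator $P_{z,S}=I_{S+z}-I_S$ is the orthogonal projection onto the unit vector $u_{z,S}$. Put $\delta_S=\operatorname{dist}(\cdot,S)$, and call $S$ *$h$-dense* if $\delta_S\le h$ everywhere.

**Lemma 5.1.** *The operator $\mathcal A=T^{-1}$ is pseudodifferential of order $2s$. The space $\mathcal H$ is $H^s$ with an equivalent norm, and $\langle u,v\rangle=\int v\,\mathcal Au$. Moreover, $\lambda_S^2\asymp\delta_S$.*

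*Proof.* The kernel is smooth off the diagonal. Near the diagonal it equals $\kappa_e(r^2)+r\kappa_o(r^2)$, with $\kappa_e,\kappa_o$ analytic and $\kappa_o(0)<0$. In a chart, $r^2=(x-y)^\top G(x,y)(x-y)$ with $G$ smooth and positive definite. Away from the origin, the Fourier transform of $z\mapsto(z^\top Gz)^{1/2}$ is a negative multiple of $(\xi^\top G^{-1}\xi)^{-s}$. So $T$ is elliptic of order $-2s$, and (a) applies.

Since $T$ commutes with rotations, it acts on harmonics of degree $j$ by a scalar, which must be of order $(1+j)^{-2s}$. Mercer's theorem identifies $\mathcal H$.

Let $\psi_i$ be a fixed smooth bump with values in $[0,1]$, rescaled to radius $t_i/2$ and equal to one at its center. If the supports are disjoint, then $\|\sum a_i\psi_i\|_{H^t}^2\lesssim\sum a_i^2t_i^{d-2t}$ for $t=0$ and $t=d+1$. Interpolating between these two cases gives

$$
\Big\|\sum a_i\psi_i\Big\|^2\lesssim\sum a_i^2/t_i.\tag{5.2}
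$$

A single bump at $z$ with $t_1=\delta_S(z)$ lies in $\mathcal N_S$, so $1\lesssim\lambda_S^2(z)/\delta_S(z)$. Conversely, $\lambda_S^2(z)\le\|\mathcal K_z-\mathcal K_x\|^2\lesssim|z-x|$ for every $x\in S$. ∎

The first part of the next lemma is the usual inequality for functions with scattered zeros (Narcowich, Ward and Wendland, 2005).

**Lemma 5.2.** *Let $u\in\mathcal N_S$.*

*(i) If $S$ is $h$-dense, then $\|u\|_{H^t}\lesssim h^{s-t}\|u\|$ for $0\le t\le s$.*

*(ii) For any $S$ and all small $h$,*

$$
\int_{\delta_S\le h}\frac{u^2}{\delta_S^2}\lesssim h^{-2}\int_{\delta_S\le Ch}u^2+h^{d-1}\|u\|^2 .
$$

*Proof.* Work in a fixed finite atlas. On the unit ball $\mathbb B\subset\mathbb R^d$, we have $H^s\subset W^{1,2d}\subset C^{1/2}$ and $\|g\|_{H^s}\asymp\|g\|_2+|g|_s$, where $|g|_s$ is the top-order seminorm. Over balls of bounded overlap, the squared seminorms of $u$ sum to at most $C\|u\|^2$.

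(i) If $g$ vanishes on an $\epsilon$-dense subset of $\mathbb B$, then $\|g\|_2\lesssim\epsilon^{1/2}(\|g\|_2+|g|_s)$. For a small fixed $\epsilon$, this gives $\|g\|_2\lesssim|g|_s$. Rescale to balls of radius $Ch$ and sum to obtain the case $t=0$, which is trivial for $h$ bounded away from zero. Interpolation gives the other cases.

(ii) Let $g^*(x)=\sup_{y\in\mathbb B}|g(x)-g(y)|/|x-y|$, and extend $g$ to $W^{1,2d}(\mathbb R^d)$. By Morrey's inequality, $(g^*)^{d+1}$ is bounded by a constant times the maximal function of $|\nabla g|^{d+1}$. As $d+1<2d$, the maximal theorem gives $\|g^*\|_{2d}\lesssim\|g\|_2+|g|_s$. On a ball of radius $Ch$, it follows that

$$
\int(u^*)^2\lesssim h^{-2}\int u^2+h^{2s-2}|u|_s^2 .
$$

Center such balls at a maximal $h$-separated subset of $S$. Every $x$ with $\delta_S(x)\le h$ shares a ball with its nearest point of $S$, and there $|u(x)|/\delta_S(x)\le u^*(x)$. Summing over the balls proves (ii). ∎

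**Lemma 5.3 (Decay).** *If $S$ and $S'$ are $h$-dense, $z\notin S$, and $y\notin S'$, then*

$$
|u_{z,S}(x)|\lesssim h^{1/2}\Big(1+\frac{|x-z|}h\Big)^{-d-1},\qquad
|\langle u_{z,S},u_{y,S'}\rangle|\lesssim\Big(1+\frac{|y-z|}h\Big)^{-d-1}.
$$

*Proof.* Fix a coordinate $a$ of $\mathbb R^{d+1}$ and let $\phi_z(x)=x_a-z_a$. Put $\mathcal A_0=\mathcal A$ and $\mathcal A_{j+1}=\phi_z\mathcal A_j-\mathcal A_j\phi_z$. The operator $\mathcal A_j$ has order $2s-j$ and does not depend on $z$. If $v$ and $v'$ each vanish on an $h$-dense set, Lemma 5.2(i) gives

$$
\Big|\int v'\mathcal A_jv\Big|\lesssim\|v\|_{H^{s-j/2}}\|v'\|_{H^{s-j/2}}\lesssim h^j\|v\|\,\|v'\|,\qquad 0\le j\le d+1.\tag{5.3}
$$

Let $u=u_{z,S}$. We claim that $\|\phi_z^ku\|\lesssim h^k$ for $0\le k\le d+1$. The case $k=0$ is clear. For $k\ge1$, put $v=\phi_z^ku\in\mathcal N_S$. Since $\phi_z^kv$ belongs to $\mathcal N_S$ and vanishes at $z$,

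$$
0=\langle u,\phi_z^kv\rangle=\int v\,\phi_z^k\mathcal Au=\|v\|^2+\sum_{j=1}^k\binom kj\int v\,\mathcal A_j(\phi_z^{k-j}u).
$$

The claim follows from (5.3) by induction on $k$.

Consequently $|\phi_z(x)^ku(x)|\le\lambda_S(x)\|\phi_z^ku\|\lesssim h^{k+1/2}$. Using $k=0$ and $k=d+1$, with the largest coordinate of $x-z$, proves the first bound.

For any operator $Q$, we have $(y_a-z_a)Q=(\phi_zQ-Q\phi_z)+Q\phi_z-\phi_yQ$. The three operations on the right commute, so

$$
(y_a-z_a)^k\mathcal A=\sum_{i+j+l=k}\frac{(-1)^lk!}{i!\,j!\,l!}\,\phi_y^l\,\mathcal A_j\,\phi_z^i .
$$

Apply this to $u_{z,S}$ and integrate against $u_{y,S'}$. By (5.3) and the claim, $|y_a-z_a|^k|\langle u_{z,S},u_{y,S'}\rangle|\lesssim h^k$. This proves the second bound. ∎

For a function $F$ of finite sets, write $\nabla_zF(S)=F(S+z)-F(S)$.

**Lemma 5.4 (Chain expansion).** *Let $z_1,\dots,z_k\notin S$ be distinct. On $\mathcal H$, the operator $\nabla_{z_1}\cdots\nabla_{z_k}I_S$ is a signed sum of $2^{k-1}(k-1)!$ products*

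$$
P_{y_1,T_1}\cdots P_{y_k,T_k},
$$

*where $(y_1,\dots,y_k)$ is a permutation of $(z_1,\dots,z_k)$ and $S\subset T_l\subset (S\cup\{z_1,\dots,z_k\})-y_l$.*

*Proof.* The projection $Q=I_{S+y+z}-I_S$ has two orthogonal decompositions,

$$
Q=P_{z,S}+P_{y,S+z}=P_{y,S}+P_{z,S+y}.
$$

Hence $P_{z,S+y}P_{y,S+z}=P_{z,S+y}-P_{z,S+y}P_{z,S}$ and $P_{y,S}P_{z,S}=P_{z,S}-P_{z,S+y}P_{z,S}$. Subtracting gives

$$
\nabla_yP_{z,S}=P_{z,S+y}P_{y,S+z}-P_{y,S}P_{z,S}.\tag{5.4}
$$

Start from $\nabla_zI_S=P_{z,S}$. The difference of a product of $k$ factors telescopes into $k$ products, each with one differenced factor. Applying (5.4) to that factor completes the induction. ∎

### 5.3 Proof of Proposition 3.1

Let $\nu$ be the empirical measure of $N$ further independent draws from $q$. Put $w_i=\int L_i\,d\nu$ and $r_i=\operatorname{dist}(X_i,S-X_i)$. Since

$$
\mathrm Ew_1^2=(1-N^{-1})\,\mathrm E\Big(\int L_1q\Big)^2+N^{-1}\mathrm E\int L_1^2q,
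$$

both upper bounds follow from $\mathrm Ew_N^2\lesssim N^{-2}$.

*Step 1: the quadrature error.* Let $S^l=\{X_1,\dots,X_l\}$, $\bar c_l=\Pi_{S^l}Tq$, and $v_l=\mathrm E\|\bar c_l\|^2=\mathrm E\int q\bar c_l$. Adding a point $z$ reduces $\|\bar c_l\|^2$ by $\bar c_l(z)^2/\lambda_{S^l}^2(z)$. By Cauchy–Schwarz and Lemma 5.1,

$$
v_l^2\le\mathrm E\int\frac{p\,\bar c_l^{\,2}}{\lambda_{S^l}^2}\cdot\mathrm E\int\frac{q^2\lambda_{S^l}^2}{p}\lesssim(v_l-v_{l+1})\,l^{-1/d}.
$$

Thus $1/v_{l+1}-1/v_l\gtrsim l^{1/d}$, and $v_l\lesssim l^{-1-1/d}$. This is the known rate for random quadrature points (Krieg and Sonnleitner, 2024). For $c_l=\Pi_{S^l}\int\mathcal K_y\,d\nu(y)$ and $l\in\{N-1,N\}$, we obtain

$$
\mathrm E\|c_l\|^2\le v_l+N^{-1}\mathrm E\int\lambda^2_{S^l}\,q\lesssim\eta/N.
$$

*Step 2: a weighted bound.* Let $t_i=\min(r_i,\eta)$ and $A=\sum t_iw_i^2$. Take $u=\sum t_iw_i\psi_i$, with bumps centered at the $X_i$. Then $\|u\|^2\lesssim A$ by (5.2), and $A=\int I_Su\,d\nu=\int u\,d\nu-\langle c_N,u\rangle$. Cauchy–Schwarz gives

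$$
A\lesssim\eta\sum_i\nu\{x:|x-X_i|\le\eta\}^2+\|c_N\|^2 .
$$

Hence $\mathrm EA\lesssim\eta/N$, and $\mathrm E(t_Nw_N^2)\lesssim\eta/N^2$ by exchangeability.

*Step 3: removing the weight.* Put $c=c_{N-1}$ and $\delta=\delta_{S^{N-1}}$. We have $w_N=c(X_N)/\lambda^2_{S^{N-1}}(X_N)$, so $\mathrm Ew_N^2\asymp\mathrm E\int c^2/\delta^2$. Step 2 says that $\mathrm E\int c^2\delta^{-2}\min(\delta,\eta)\lesssim\eta/N^2$. Therefore

$$
\mathrm E\int_{\delta>\eta}c^2/\delta^2+\eta^{-2}\,\mathrm E\int_{\delta\le C\eta}c^2\lesssim N^{-2}.
$$

By Lemma 5.2(ii) and Step 1, the region $\{\delta\le\eta\}$ contributes at most $C(N^{-2}+\eta^{d}/N)\lesssim N^{-2}$. This proves the upper bounds.

Finally, $|L_1(x)-1|\le\|L_1\|\,\|\mathcal K_x-\mathcal K_{X_1}\|\lesssim(|x-X_1|/r_1)^{1/2}$. So $L_1\ge1/2$ on a ball of radius comparable to $r_1$, and $\mathrm E\int L_1^2q\gtrsim\mathrm Er_1^d\gtrsim1/N$. ∎

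### 5.4 Proof of Theorem 3.1

We first convert Lemma 5.3 into bounds for a random design. Let $\Gamma\ge2$ be the smallest integer such that every ball of radius $\Gamma\eta$ contains at least $d+1$ points of $S$, and every ball of radius $\eta$ contains at most $\Gamma$. Binomial tail bounds and a union bound over an $\eta$-net give $\mathrm P(\Gamma>t)\le CNe^{-t/C}$. Every fixed moment of $\Gamma$ is therefore $\lessapprox1$. Write $A\preceq B$ for $A\le C\Gamma^CB$, and define

$$
\Omega(x,y)=(1+|x-y|/\eta)^{-d-1},\qquad\zeta_i=1+\eta/r_i,\qquad\Xi_i=\sum_j\zeta_j^{1/2}\,\Omega(X_i,X_j).
$$

Then $\int\Omega(x,y)\,dy\lesssim1/N$ and $\sup_x\sum_i\Omega(x,X_i)\preceq1$. Also $\mathrm P(r_1<t\eta)\lesssim t^d$, and Jensen's inequality gives $\sum_i\Xi_i^{2t}\preceq\sum_i\zeta_i^t$ for $t\ge1/2$. Since $d\ge2$, Hölder's inequality yields

$$
\mathrm E\{\Gamma^C(\zeta_1^t+\Xi_1^{2t})\}\lessapprox1\qquad(0<t<2).\tag{5.5}
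$$

Deleting at most $d$ points from $S$ leaves a $\Gamma\eta$-dense set. For any such sets $S',S''$, Lemma 5.3 gives

$$
|u_{z,S'}(x)|\preceq\eta^{1/2}\Omega(x,z),\qquad|\langle u_{z,S'},u_{y,S''}\rangle|\preceq\Omega(y,z),\qquad|L_i(x)|\preceq\zeta_i^{1/2}\Omega(x,X_i).\tag{5.6}
$$

The last bound remains true after one other point is deleted.

For bounded $f$, put

$$
\mathcal E(f)=\inf_{f^*\in C^\infty}\big\{\|f-f^*\|_\infty+\eta^{d+1}\|\mathcal Af^*\|_\infty\big\}.
$$

By (5.1), $\mathcal E(f)\lessapprox\eta^t\|f\|_{C^t}$ for $0\le t\le d+1$. For a bounded function $G$ of $N+1$ points, let

$$
\Lambda(f,G)=\int(I_{\{x_1,\dots,x_N\}}f-f)(y)\,G(y,x_1,\dots,x_N)\,dy\,dx_1\cdots dx_N .
$$

The derivatives of $B_N$ with respect to the design density $p$ are

$$
\Lambda_k(f;g_0,\dots,g_k)=\frac{N!}{(N-k)!}\,\Lambda\big(f,\ g_0\otimes\cdots\otimes g_k\otimes p^{\otimes(N-k)}\big).
$$

**Lemma 5.5.** *Let $p$ be any density lying between two fixed positive constants.*

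*(i) If $0\le k\le d$ and $\int g_l=0$ for $1\le l\le k$, then $|\Lambda_k(f;g_0,\dots,g_k)|\lessapprox\mathcal E(f)\prod_l\|g_l\|_\infty$.*

*(ii) $\mathrm E\|I_Sf-f\|_2^2+N^2\,\mathrm E\|I_Sf-I_{S-X_1}f\|_1^2\lessapprox\mathcal E(f)^2$.*

*Proof.* Choose $f^*$ attaining $\mathcal E(f)$ within a factor of two. The function $\tilde f=f^*+\sum_j(f-f^*)(X_j)L_j$ lies in $\mathcal H$ and agrees with $f$ on $S$. Let $u=u_{X_i,S'}$, with $S'$ as in (5.6). Then

$$
|\langle u,f^*\rangle|\le\|u\|_1\|\mathcal Af^*\|_\infty\preceq\eta^{d+1/2}\|\mathcal Af^*\|_\infty,\qquad|\langle u,L_j\rangle|\preceq r_j^{-1/2}\Omega(X_i,X_j).
$$

It follows that

$$
|\langle u,\tilde f\rangle|\preceq\eta^{-1/2}\mathcal E(f)\,\Xi_i.\tag{5.7}
$$

Taking $S'=S-X_i$ gives $|(f-I_{S'}f)(X_i)|=\lambda_{S'}(X_i)|\langle u,\tilde f\rangle|\preceq\mathcal E(f)\Xi_i$. Apply this to a sample of size $N+1$ and use (5.5). This bounds the first term in (ii), and so proves (i) for $k=0$.

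Now let $k\ge1$. Delete $k$ points from $S$, and take the $k$-fold difference that adds them back. By Lemma 5.4, its action on $f$ is a sum of boundedly many terms

$$
\pm\,u_1\langle u_1,u_2\rangle\cdots\langle u_{k-1},u_k\rangle\langle u_k,\tilde f\rangle,
$$

where $u_l=u_{X_{i_l},T_l}$ and $i_1,\dots,i_k$ lists the deleted points in some order. By (5.6) and (5.7), the $L^1$ norm of such a term is

$$
\preceq N^{-1}\mathcal E(f)\,\Omega(X_{i_1},X_{i_2})\cdots\Omega(X_{i_{k-1}},X_{i_k})\,\Xi_{i_k}.\tag{5.8}
$$

The case $k=1$, with (5.5), completes (ii). In general, the sum of (5.8) over all $k$-tuples is $\preceq\mathcal E(f)N^{-1}\sum_i\Xi_i$. Exchangeability gives

$$
\frac{N!}{(N-k)!}\,\mathrm E\big\|\nabla_{X_1}\cdots\nabla_{X_k}I_{\{X_{k+1},\dots,X_N\}}f\big\|_1\lessapprox\mathcal E(f).
$$

In $\Lambda_k$, we may replace $I_{\{x_1,\dots,x_N\}}f-f$ by this $k$-fold difference. Every term added or removed is free of some $x_l$ with $l\le k$, and so integrates to zero against $g_l$. Since $|g_l|\lesssim\|g_l\|_\infty\,p$, part (i) follows. ∎

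We now prove the theorem. After decreasing the exponents, assume $\alpha+b\le d$. It suffices to treat smooth $f$. The general case follows by uniform approximation when $\alpha>0$, while for $\alpha=0$ the smooth case already bounds $\|\bar w_Np-q\|_1$. If $b=0$, Lemma 5.5(i) with $k=0$ is the assertion. Let $b>0$.

*Step 1: smoothing the densities.* For large $N$, all densities on the segment from $p$ to $p_\eta$ lie between fixed positive constants. The derivative of $B_N$ along this segment is $\Lambda_1(f;q,p_\eta-p)$. Replacing $q$ by $q_\eta$ then adds $\Lambda_0(f;q_\eta-q)$. Hence

$$
|B_N(f;p,q)-B_N(f;p_\eta,q_\eta)|\lessapprox\eta^b\mathcal E(f)\lessapprox\eta^{\alpha+b}\|f\|_{C^\alpha}.
$$

It remains to bound $\Lambda(f,G)$ for $G=q_\eta\otimes p_\eta^{\otimes N}$.

*Step 2: integration by parts.* Let $D_a$ range over the rotation fields $x_i\partial_j-x_j\partial_i$, $i<j$, so that the Laplacian is $\Delta=\sum_aD_a^2$. For fixed $N$, the form $\Lambda$ is continuous in the supremum norms, by Lemma 5.5(ii). It is unchanged when $f$ and all arguments of $G$ are rotated together. Differentiating this invariance gives

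$$
\Lambda(D_af,G)=-\Lambda(f,\mathbf D_aG),\tag{5.9}
$$

where $\mathbf D_a$ is the sum of the actions of $D_a$ on the $N+1$ arguments.

Let $k=\lceil b\rceil$, and let $\Delta^{-1}$ annihilate constants. Iterating $f=\int f+\sum_aD_a(D_a\Delta^{-1}f)$ gives

$$
f=\int f+\sum_{\mathbf a=(a_1,\dots,a_k)}D_{a_1}\cdots D_{a_k}f_{\mathbf a},\qquad\|f_{\mathbf a}\|_{C^{\alpha+k}}\lesssim\|f\|_{C^\alpha}.
$$

The constant contributes $\lessapprox\eta^{d+1}\|f\|_\infty$ to $\Lambda(f,G)$. Since $\alpha+k\le d+1$, we have $\mathcal E(f_{\mathbf a})\lessapprox\eta^{\alpha+k}\|f\|_{C^\alpha}$.

*Step 3: counting derivatives.* Use (5.9) to move all $k$ derivatives onto $G$. By Leibniz's rule, some fall on $q_\eta$, and the others form $l\le k$ nonempty groups acting on distinct copies of $p_\eta$. These copies can be chosen in $N!/(N-l)!$ ways, all giving the same integral. We obtain boundedly many terms $\Lambda_l(f_{\mathbf a};g_0,\dots,g_l)$ with design density $p_\eta$.

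Here $g_0$ is a derivative of $q_\eta$, possibly of order zero. The functions $g_1,\dots,g_l$ are derivatives of $p_\eta$ of positive order, so they integrate to zero. The orders sum to $k$, and only an order equal to $k$ can exceed $b$. By (5.1), $\prod_j\|g_j\|_\infty\lessapprox\eta^{b-k}$. Lemma 5.5(i) bounds each term, up to logarithms, by $\eta^{\alpha+k}\eta^{b-k}\|f\|_{C^\alpha}=\eta^{\alpha+b}\|f\|_{C^\alpha}$. ∎

### 5.5 Proof of Corollary 3.1

Here and below we condition on the treatment indicators. The size $N$ of the arm under study and the size $N'$ of the other arm are both of order $n$, with probability tending to one. Write $X'_1,\dots,X'_{N'}$ for the covariates of the other arm.

Proposition 3.1 gives $\mathrm E\widehat w_i^2\lesssim1$. The errors $\varepsilon_i$ are independent and centered given the covariates and treatments, so the average in (3.1) is $O_{\rm P}(n^{-1/2})$.

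Let $F=\int(I_Sm_\omega-m_\omega)q$, so that $\mathrm EF=B_N(m_\omega;p,q)$. The Efron–Stein inequality and Lemma 5.5(ii) give $\operatorname{Var}F\lessapprox\mathcal E(m_\omega)^2/N$. The same lemma bounds the variance due to the $X_j'$. Thus, whenever $N'\gtrsim N$,

$$
\mathrm E\Big\{\frac1{N'}\sum_j(I_Sm_\omega-m_\omega)(X'_j)-B_N(m_\omega;p,q)\Big\}^2\lessapprox N^{-1-2\min(\alpha,d)/d}.\tag{5.10}
$$

Combine this with Theorem 3.1. ∎

### 5.6 Proof of Theorem 3.2

*Step 1: linearization.* Fix $\varsigma\in\{-1,1\}$. For $\int g=0$ and $\|g\|_\infty\le1/2$, let $\Phi(t)=B_N(f;1+tg,1+\varsigma tg)$. At $p=q=1$, the function $\bar w_N$ is constant by invariance, and $|\bar w_N-1|=|B_N(1;1,1)|\lessapprox\eta^{d+1}$. Lemma 5.5(i) bounds $\Phi''$ on $[0,1]$, so

$$
|\Phi(1)-\Phi'(0)|\lessapprox\|f\|_\infty\big(\eta^{d+1}+\|g\|_\infty^2\big).\tag{5.11}
$$

Let $S'$ and $S''$ be uniform samples of sizes $N-1$ and $N-2$. Differentiating $B_N=N\,\mathrm E\{f(X_1)\int L_1q\}-\int fq$ gives

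$$
\Phi'(0)=\Psi(f,g):=(\bar w_N-\varsigma)\int fg+N\iint f(x)\chi(x,z)g(z)\,dx\,dz,
$$

where

$$
\chi(x,z)=\varsigma\,\mathrm EL_{x,S'+x}(z)+(N-1)\,\mathrm E\int L_{x,S''+x+z}\;-\;1 .
$$

The term $-1$ may be included because $\int g=0$. With it, $\iint\chi=(\varsigma+N-1)\bar w_N/N-1\to0$.

*Step 2: two nearby points share one weight.* We claim that, for a large constant $A$ and $r_0=\eta\log^{-A}N$,

$$
\chi(x,z)=\varsigma-\tfrac12+o(1)\quad\text{uniformly for }0<r=|x-z|\le r_0.\tag{5.12}
$$

Let $L=L_{x,S''+x}$, and compute $\zeta_x$ and $\Xi_x$ in $S''+x$. We have $L=\sum_{y\in S''+x}\langle L,L_{y,S''+x}\rangle\mathcal K_y$, and $\mathcal K$ is Lipschitz. So (5.6) gives

$$
|1-L(z)|\preceq\frac r\eta\,\zeta_x^{1/2}\,\Xi_x,\qquad
N\|L_{z,S''+x+z}\|_1\preceq\Big(\frac\eta r\Big)^{1/2}\Big(1+\frac\eta{\delta_{S''}(z)}\Big)^{1/2}.
$$

By invariance and (5.5), each of the three random factors displayed has $L^{7/2}$ norm $\lessapprox1$. Hölder's inequality yields

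$$
\mathrm E\big[|1-L(z)|\,(1+N\|L_{z,S''+x+z}\|_1)\big]\lessapprox(r/\eta)^{1/2},
$$

and the resulting bound tends to zero when $A$ is large. The same argument gives $\mathrm EL_{x,S'+x}(z)\to1$. Comparing values at the interpolation points shows that

$$
L_{x,S''+x+z}+L_{z,S''+x+z}=L+\{1-L(z)\}L_{z,S''+x+z}.
$$

The two functions on the left have the same expected integral, since a rotation exchanges $x$ and $z$. Hence $2(N-1)\mathrm E\int L_{x,S''+x+z}=\bar w_{N-1}+o(1)\to1$. This proves (5.12).

*Step 3: choosing $f$ and $g$.* Let $\psi\ge0$ be a smooth radial function on $\mathbb R^{d+1}$, supported in the unit ball, with $\psi(0)=1$. Write $\psi(v)=\int\widehat\psi(\xi)e^{i\xi^\top v}d\xi$. Put $f_\xi(x)=e^{i\xi^\top x/r_0}$, $g_\xi=f_{-\xi}-\int f_{-\xi}$, and $a=\int\psi\{(x-z)/r_0\}\,dz$, so that $Na\asymp\log^{-Ad}N$. Extending $\Psi$ bilinearly to complex functions, we have

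$$
\int\widehat\psi(\xi)\Psi(f_\xi,g_\xi)\,d\xi=(\bar w_N-\varsigma)(1-a)+Na\{\varsigma-\tfrac12+o(1)\}.
$$

For either sign $\varsigma$, the right side has modulus $\gtrsim\log^{-Ad}N$. Since $\widehat\psi$ decays faster than any power, some $\xi$ satisfies $|\Psi(f_\xi,g_\xi)|\gtrsim(1+|\xi|)^{\alpha+b}\log^{-Ad}N$.

Let $\varrho=r_0/(1+|\xi|)$. Choose $f$ and $g$ among the real and imaginary parts of $\varrho^\alpha f_\xi$ and $\varrho^bg_\xi$ so as to maximize $|\Psi(f,g)|$. Then $\|f\|_{C^\alpha}+\|g\|_{C^b}\lesssim1$, $\|f\|_\infty\le\eta^\alpha$, and $\|g\|_\infty\le2\eta^b$. By (5.11),

$$
|B_N(f;1+g,1+\varsigma g)|\ge\eta^{\alpha+b}\log^{-C}N.\tag{5.13}
$$

*Step 4: the laws.* Take $N=\lfloor n/2\rfloor$, $\mathrm P(W=1)=1/2$, treated density $1+g$, and control density $1+\varsigma g$. Let $m_1=f$ and $m_0=0$, with standard normal errors. For $\varsigma=1$, we have $e\equiv1/2$ and $p_X=1+g$. For $\varsigma=-1$, we have $p_X\equiv1$ and $e=(1+g)/2$.

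By Lemma 5.5(ii), changing the sample size by one changes $B_N$ by $\lessapprox\eta^\alpha/N$. The treated arm has size $N+O_{\rm P}(\sqrt n)$. So (3.1) and (5.10) give

$$
\widehat\tau_{\rm imp}-\tau=\{1/2+o_{\rm P}(1)\}B_N(f;1+g,1+\varsigma g)+O_{\rm P}(n^{-1/2}).
$$

Since $\alpha+b<d/2$, the theorem follows from (5.13). ∎

### 5.7 Proof of Theorem 3.3

Fix an arm, and include the $X_j'$ in the upper count that defines $\Gamma$. Then (5.6) gives $|\widehat w_i|\preceq\zeta_i^{1/2}$, so (5.5) implies

$$
n^{-3/2}\sum_i|\widehat w_i|^3=o_{\rm P}(1).\tag{5.14}
$$

*Step 1: the conditional variance concentrates.* Let $U=\sum_{i\le N}\widehat w_i^2\sigma_\omega^2(X_i)$. Use a superscript $-z$ to indicate deletion of a point $z$ from either arm. If $z=X_l$, then $L_i^{-z}=L_i+L_i^{-z}(z)L_l$ for $i\ne l$, so

$$
|\widehat w_i-\widehat w_i^{-z}|\preceq(\zeta_i\zeta_l)^{1/2}\Omega(X_i,z).
$$

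If $z=X_j'$, the same bound holds without $\zeta_l$. In both cases $|U-U^{-z}|\preceq\sum_i\zeta_i^{3/2}\Omega(X_i,z)$. Jensen's inequality and (5.5) now give

$$
\sum_z\mathrm E|U-U^{-z}|^{5/4}\lesssim\mathrm E\Big(\Gamma^C\sum_i\zeta_i^{15/8}\Big)\lessapprox n .
$$

The von Bahr–Esseen inequality, applied to the Doob martingale of $U$, yields $\mathrm E|U-\mathrm EU|^{5/4}\lessapprox n$. By exchangeability within arms, the last display also shows that $\mathrm EU$ changes by $\lessapprox1$ when either arm size changes by one.

Define $V_n$ as $V_\tau$ plus the sum over both arms of $\mathrm EU/n$, evaluated with $\lfloor n\mathrm P(W=1)\rfloor$ treated units. Arm sizes fluctuate by $O_{\rm P}(\sqrt n)$, so the stated representation of $V_n$ follows. Proposition 3.1 gives $V_n\lesssim1$.

*Step 2: strict inefficiency.* Decomposing the conditional second moment of $\widehat w_1$ gives

$$
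\mathrm E\{\widehat w_1^2\sigma^2_\omega(X_1)\}\ge\int\Big(1+\frac{N'}N\bar w_N\Big)^2\sigma_\omega^2\,p+N'(\inf\sigma_\omega^2)\,\mathrm E\Big\{\int L_1^2q-\Big(\int L_1q\Big)^2\Big\}.
$$

The second term is bounded away from zero by Proposition 3.1. That proposition also bounds $\bar w_N$ in $L^2$, and Theorem 3.1 then shows that $\bar w_N\to q/p$ weakly. By (3.2), the first term has lower limit at least $\int\sigma_\omega^2\,p/\pi_\omega^2$. Multiplying by $N/n$ and adding the arms gives $\liminf V_n>V_{\rm eff}$.

*Step 3: normality.* By (5.14) and Step 1, the characteristic function of $n^{-1/2}\sum_i(2W_i-1)\widehat w_i\varepsilon_i$, given all covariates and treatments, is $\exp\{-t^2(V_n-V_\tau)/2\}+o_{\rm P}(1)$. The term $n^{-1/2}\sum_i\{m_1(X_i)-m_0(X_i)-\tau\}$ depends only on the covariates and converges in law to $N(0,V_\tau)$. Finally, $R_\omega=o_{\rm P}(n^{-1/2})$ by Corollary 3.1. The limit law follows from (3.1). ∎

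### 5.8 Proof of Theorem 3.4

Fix an arm, and let $T_1,\dots,T_M$ be its subsamples, of size $K=\lceil\varphi_nN\rceil=n^{1-o(1)}$. Identity (3.1) holds for $\widehat\tau_{\rm bag}$ with $R_\omega$ averaged over the subsamples and with weights

$$
\widehat w_i=1+\frac{N'}N\xi_i,\qquad\xi_i=\frac NM\sum_{l:\,X_i\in T_l}\int L_{X_i,T_l}\,d\nu ,
$$

where $\nu$ is the empirical measure of the other arm. Each $T_l$ is marginally an i.i.d. sample from $p$. By Jensen's inequality, (5.10), and Theorem 3.1 at sample size $K$, the averaged remainder is $o_{\rm P}(n^{-1/2})$.

By (3.2) and the conditional independence of the errors, it remains to show that $\mathrm E\{\xi_1-(q/p)(X_1)\}^2\to0$. We make three replacements, bounding each with Proposition 3.1.

First, replace $\xi_1$ by its mean over the choice of subsamples. That mean is the average of $K\int L_{X_1,T}\,d\nu$ over all $K$-subsets $T$ containing $X_1$. The mean squared change is $\lesssim M^{-1}N^2(K/N)K^{-2}=N/(MK)\to0$.

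Second, replace $\nu$ by $q$. The mean squared change is at most $K^2\,\mathrm E\int L_{X_1,T}^2\,q/N'\lesssim K/N'\to0$.

Third, given $X_1$, the result is a U-statistic of order $K-1$ in $N-1$ observations, with mean $\bar w_K(X_1)$. By Hoeffding's variance bound, replacing it by this mean costs at most

$$
\frac{K-1}{N-1}\,\mathrm E\Big(K\int L_{X_1,T}\,q\Big)^2\lesssim K/N\to0 .
$$

Finally, Theorem 3.1 with $\alpha=0$ gives $\|\bar w_K-q/p\|_1\lessapprox K^{-\min(b,d)/d}$, while (5.5) and (5.6) give $\|\bar w_K\|_3\lessapprox1$. Since $b>0$, Hölder's inequality yields $\|\bar w_K-q/p\|_2\to0$. This proves the expansion, and the central limit theorem gives the limit law. ∎

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74.

Arora, S., Du, S. S., Hu, W., Li, Z., Salakhutdinov, R. and Wang, R. (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.

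Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.

Chen, L. and Xu, S. (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*.

Chen, X., Liu, Y., Ma, S. and Zhang, Z. (2024). Causal inference of general treatment effects using neural networks with a diverging number of confounders. *J. Econometrics*, 238.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 21.

Duerinckx, M. and Gloria, A. (2016). Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius–Mossotti formulas. *Arch. Ration. Mech. Anal.*, 220.

Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields*, 141.

Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.

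Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hangelbroek, T., Narcowich, F. J. and Ward, J. D. (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 42.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Imbens, G. W., Newey, W. K. and Ridder, G. (2005). Mean-square-error calculations for average treatment effects. Working paper.

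Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.*, 21.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 44.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: From density ratio to average treatment effect. *Econometrica*, 91.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

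Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 74.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3.

Taylor, M. E. (2011). *Partial Differential Equations II and III*, 2nd ed. Springer.
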